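# Exchanging Two Codewords Can Cost Almost the Entire Bayes Improvement under a Shared Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

When the bits of an output code are fitted by squared loss through a shared representation of rank $r$, the code influences which feature directions survive. A recent construction gives two codes with the same spectra, distance histograms and binary Bayes errors whose multiclass risks differ by at least $3/35$ of the Bayes improvement over guessing. We show that this fraction can tend to one, and that no special code is needed. For every balanced, full-span, non-Hadamard code with $C$ classes and $C-1$ bits, there is a distribution on which exchanging two codewords preserves all these summaries and changes the risk by a fraction $1-O(\sqrt{r/C})$ of the Bayes improvement. A converse shows that this rate is optimal. Among codes of condition number at most $L$, the optimal fraction is $1-\Theta(\sqrt{r/C}/L)$ over a wide range of $L$, when $C$ is a power of two. Among all codes it is $1-C^{-(1/2+o(1))C}$. At the class counts and ranks of the earlier construction, an explicit pair already exceeds $3/5$.

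## 1 Introduction

Output coding replaces a class label by a string of binary targets. If all targets must be predicted from a few shared linear features, training has to discard some information about the label, and the code affects what is discarded. Codes are usually judged by their distances, their spectra and the difficulty of their binary tasks.

Anonymous (2027, Theorem 4) proved that these summaries do not determine the outcome. Call the error of guessing minus the Bayes error the *Bayes improvement*. For each rank $r$, that paper constructs two codes on $8\cdot2^{\lceil\log_2r\rceil}$ classes whose summaries agree and whose risks differ by at least $3/35$ of the Bayes improvement. The codes come from one eight-class pair, and a computer-checked certificate establishes the bound along a family of distributions. We know of no stronger separation, and of no upper bound on it. This raises the question we study: *for which codes can such a separation occur, and how large can it be?*

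Our contributions are as follows.

**A guarantee for every code.** A code of condition number $L$ always retains a fraction $\Omega(\sqrt{r/C}/L)$ of the improvement available at rank $r$ (Theorem 2).

**A nearly total separation for every non-Hadamard code.** On a suitable distribution, such a code retains at most a fraction $\delta=O(\sqrt{r/C})$ of the Bayes improvement. After two codewords are exchanged it retains at least $1-\delta$, although no binary Bayes error has changed (Theorem 4). For $1\ll r\ll C$ one can take $\delta=(1+o(1))\sqrt{r/C}$, and the leading constant is optimal. Hadamard codes must be excluded, because their risk does not depend on the assignment of codewords.

**The largest possible gap.** We determine how fast the optimal gap approaches one, with and without a bound on the condition number (Theorem 7). We also give explicit pairs with a constant relative eigengap, which replace $3/35$ by $3/5$ at the original parameters (Proposition 6).

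### 1.1 Related work

**Output codes and codeword assignments.** Dietterich & Bakiri (1995) and Allwein et al. (2000) relate multiclass error to code distances and binary losses. Evron et al. (2023) found experimentally that the assignment of a fixed set of codewords to classes affects accuracy, with little variation for a Hadamard code. They attribute the effect to the difficulty of the induced binary tasks. In our results that difficulty is held exactly fixed.

**Shared low-rank representations.** The training rule is reduced-rank regression (Izenman, 1975). We take from Anonymous (2027) the model, the risk formula, the matching conditions, and the Hadamard lift and full-rank perturbation used in Appendix C. Appendix H.1 of that paper gives a rank-one example in which one-hot regression prefers a direction spread over many classes to one concentrated on two. The same contrast drives Proposition 3, and Theorem 2 shows that the example has the worst possible order.

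**Geometric and spectral tools.** Our greedy choice of coordinates follows Dvoretzky & Rogers (1950). That a rank-one perturbation can move a spectral subspace in many directions goes back to Krein; see Kostrykin & Makarov (2008). Lemma 9 is an extreme finite-dimensional form of this effect. The ill-conditioned codes in Appendix D use a theorem of Alon & Vũ (1997). They also use the idea, from that paper and from Håstad (1994), of chaining linear relations to force geometric growth.

## 2 Problem Formulation

**Codes.** Let $C\ge6$ be even, and let $\mathcal E=\mathbf 1^\perp\subset\mathbb R^C$. A *code* is a matrix $M\in\{\pm1\}^{C\times(C-1)}$ whose columns $m_j$ form a basis of $\mathcal E$. Its rows are the codewords. We write $K_M=MM^\top$ and $\operatorname{cond}(M)=\sigma_1(M)/\sigma_{C-1}(M)$. The code is *Hadamard* if $[\mathbf 1,M]$ is a Hadamard matrix. This is equivalent to $K_M=CI-\mathbf 1\mathbf 1^\top$, and to equality of all off-diagonal entries of $K_M$. Unmarked norms are Euclidean or operator norms.

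**Data and training.** In the *spherical affine model*, $U$ is uniform on $\sqrt d\,\mathbb S^{d-1}$ and
$$\Pr(Y=c\mid U)=1/C+a_c^\top U .$$
The *signal matrix* $A=[a_1,\dots,a_C]\ne0$ has rows in $\mathcal E$ and satisfies $\sqrt d\max_c\|a_c\|\le1/C$. Training minimizes $\mathbb E\|M^\top e_Y-\Theta^\top U\|^2$ subject to $\operatorname{rank}\Theta\le r$. The predicted class is the largest coordinate of $(\Theta M^\dagger)^\top U$. For a standard Gaussian vector $G$, let $w(A)=\mathbb E\max_c a_c^\top G$.

**Proposition 1** (Anonymous, 2027). *Let $P=P_{M,r}$ project onto a leading $r$-dimensional eigenspace of $AK_MA^\top$. Then $\Theta=PAM$ minimizes the training loss. Its classification risk is*
$$R(P)=1-1/C-\kappa_d\,w(PA),\qquad \kappa_d=\sqrt d/\mathbb E\|G\|.$$
*For every orthogonal projector $P$, this expression is the least risk of a classifier based on $PU$. The Bayes error of bit $j$ is $\frac12-\frac12\|Am_j\|\,\mathbb E|U_1|$.*

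*Proof.* See Appendix A.1. □

**Retained fraction.** With $R^*=R(I)$, define
$$\varphi(P)=\frac{1-1/C-R(P)}{1-1/C-R^*}=\frac{w(PA)}{w(A)}\in[0,1],\qquad \varphi(M,r)=\varphi(P_{M,r}).$$
Rescaling $A$ changes neither $P_{M,r}$ nor $\varphi$. We therefore ignore the bound on $\|a_c\|$ in our constructions, and rescale at the end.

**Matched instances.** We call $(M,M',A)$ *matched at rank $r$* if:

1. the codes are distinct and have the same singular values and the same row- and column-distance histograms;
2. $\operatorname{rank}A=C-1$ and $\|Am_j\|=\|Am_j'\|$ for every $j$;
3. the two leading $r$-dimensional eigenspaces are unique and intersect in $\{0\}$.

These are the conditions of Anonymous (2027, Theorem 4). In particular, the class coefficients are distinct, and corresponding bits have equal Bayes errors below $1/2$. Conditions 2 and 3 force $r\le C/2-1$. The *gap* of the instance is
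$$\frac{R(P_{M,r})-R(P_{M',r})}{1-1/C-R^*}=\varphi(M',r)-\varphi(M,r).$$

## 3 Geometric Analysis

We first limit how much squared-loss training can lose.

**Theorem 2** (Retention guarantee). *There are numbers $\beta_r\le8$, with $\beta_r\to1$ as $r\to\infty$, such that the following holds. Let $\operatorname{cond}(M)\le L$ and $r\le\min(d,C-1)$. For every signal matrix and every orthogonal projector $Q$ of rank $r$,*
$$\varphi(Q)\le\bigl(1+\beta_rL\sqrt{C/r}\bigr)\varphi(M,r).\tag{1}$$
*Consequently $\varphi(Q)-\varphi(M,r)\le1-\sqrt{r/C}/(9L)$.*

*Proof.* See Appendix A.3. □

To find distributions on which training loses much, we give $\mathcal E$ the inner product $\langle x,x'\rangle_M=x^\top K_Mx'$. For a subspace $F\subset\mathcal E$ with $M$-orthonormal basis $(q_i)$, put
$$g_F=\sum_iG_iq_i,\qquad \ell(F)=\mathbb E\max_c(g_F)_c .$$
The width $\ell$ is subadditive over $M$-orthogonal sums, and it is monotone under inclusion by Jensen's inequality. Training is indifferent between $M$-orthonormal rows of $A$. Their value for classification, however, can be very different.

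**Proposition 3** (Narrow and wide subspaces). *For $1\le r\le C/2-2$ there is a number $\rho(C,r)>0$ with the following property. For every code $M$, every subspace of $\mathcal E$ of dimension $C-4$ contains $M$-orthogonal subspaces $F,S$ of dimension $r$ with*
$$\ell(F)\le\rho(C,r)\,\ell(S).$$
*If $C>169r$, then $\rho(C,r)<13\sqrt{r/C}$. If $r\to\infty$ and $r/C\to0$, then $\rho(C,r)\le(1+o(1))\sqrt{r/C}$.*

*Proof.* See Appendix A.4. □

## 4 Every Non-Hadamard Code Admits a Nearly Total Separation

**Theorem 4.** *Every non-Hadamard code $M$ has two codewords whose exchange gives a code $M'$ with the following property. For every $1\le r\le C/2-2$ and $d\ge C-1$, there is a signal matrix $A$ such that $(M,M',A)$ is matched at rank $r$ and*
$$\varphi(M,r)\le\delta,\qquad\varphi(M',r)\ge1-\delta .$$
*Here $\delta\le13\sqrt{r/C}$ depends only on $C$ and $r$, and $\delta\le(1+o(1))\sqrt{r/C}$ when $r\to\infty$ and $r/C\to0$. In particular,*
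$$R(P_{M,r})-R(P_{M',r})\ge\bigl(1-26\sqrt{r/C}\bigr)\bigl(1-1/C-R^*\bigr).$$
*Moreover, $\|P_{M,r}P_{M',r}\|$ can be made arbitrarily small.*

*Proof.* See Appendix B.4. □

Every reassignment of a Hadamard code has the same $K_M$, so the hypothesis is necessary. The leading constant in $\delta$ cannot be lowered either. Appendix D.1 gives non-Hadamard codes with condition number $1+o(1)$, and for these (1) forces $\delta\ge(1-o(1))\sqrt{r/C}$.

The proof arranges for one code to select the narrow subspace and for the other to select the wide one. For classes $a\ne b$, let $z=e_a-e_b$ and $\mathcal E_0=\{x\in\mathcal E:x_a=x_b\}$. Call $(a,b,y)$ *admissible* for $M$ if
$$K_Mz\notin\mathbb Rz,\qquad 0\ne y\in\mathcal E_0,\qquad (y^\top m_j)(z^\top m_j)=0\quad\text{for all }j.\tag{2}$$
For such a triple, let $\mathcal E_1=\{x\in\mathcal E_0:\langle x,y\rangle_M=\langle x,z\rangle_M=0\}$.

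**Proposition 5** (Exchange principle). *Every non-Hadamard code has an admissible triple. For any admissible triple, $\dim\mathcal E_1=C-4$. Let $M'$ be obtained by exchanging codewords $a$ and $b$, let $F,S\subset\mathcal E_1$ be $M$-orthogonal of dimension $r$, and let $d\ge C-1$. Then there are instances $(M,M',A)$, matched at rank $r$, along which*
$$\varphi(M,r)\to\frac{\ell(F)}{\ell(F\oplus S)},\qquad \varphi(M',r)\to\frac{\ell(S)}{\ell(F\oplus S)},\qquad\|P_{M,r}P_{M',r}\|\to0 .$$
*The limiting gap is at least $1-2\ell(F)/\ell(S)$.*

*Proof.* See Appendices B.1–B.3. □

These instances lie close to an eigenvalue tie. If we may choose the code, a nearly total separation also occurs far from any tie.

**Proposition 6** (Explicit pairs). *Let $q\ge1$ be an integer, let $m\ge r$ be a power of two, and put $C=8qm$ and $d=C+2r$. There is an instance, matched at rank $r$, with gap greater than*
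$$\frac{4q-1}{4q+1},$$
*in which $\lambda_r(AKA^\top)\ge\frac75\lambda_{r+1}(AKA^\top)$ for both $K=K_M$ and $K=K_{M'}$.*

*Proof.* See Appendix C. □

Taking $q=1$ and $m=2^{\lceil\log_2r\rceil}$ gives a gap above $3/5$ at exactly the values of $C$, $d$ and $r$ for which $3/35$ was known.

## 5 The Largest Possible Gap

Let $\Gamma(C,r)$ be the supremum of the gap over instances with $C$ classes that are matched at rank $r$. Let $\Gamma(C,r,L)$ be the same supremum over codes of condition number at most $L$.

**Theorem 7.** *Let $1\le r\le C/2-2$.*

*(a) There is an absolute constant $c_0$ such that, if $C\ge16$ is a power of two and $1+20/\sqrt C\le L\le3^{C/(48r)}$, then*
$$\frac1{9L}\sqrt{\frac rC}\;\le\;1-\Gamma(C,r,L)\;\le\;\frac{c_0}L\sqrt{\frac rC}.$$

*(b) As $C\to\infty$ through the even integers, uniformly in $r$,*
$$\Gamma(C,r)=1-C^{-(1/2+o(1))C}.$$

*Proof.* See Appendix D. □

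## 6 Discussion and Conclusion

When $r\ll C$, agreement of the conventional summaries places almost no worst-case restriction on the risks of two codes. This remains true when the codes are almost orthogonal and differ by a single exchange. By Proposition 1, a better decoder cannot repair the loss. The condition number governs how close the gap can come to one.

These are existence results, and they do not describe typical distributions. They concern relative risk, since the Bayes improvement in this model is at most $1/C$. Some finer questions remain open. For almost orthogonal codes and $1\ll r\ll C$, we locate one minus the optimal gap only between $1-o(1)$ and $2+o(1)$ times $\sqrt{r/C}$. The construction for Theorem 7(a) needs $C$ to be a power of two, and we do not treat the last feasible rank $r=C/2-1$.

## Guide to the Appendix

| Question | Argument |
|---|---|
| How much can widths differ? | Appendix A |
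| How does one exchange move all $r$ directions? | Appendix B |
| Does the separation need a near tie? | Appendix C |
| Which codes are extremal? | Appendix D |

## A Proofs of the geometric results

### A.1 Proof of Proposition 1

We include the argument for completeness. Since $\mathbb EUU^\top=I$ and $\mathbb E[M^\top e_Y\mid U]=(AM)^\top U$, the loss is a constant plus $\|AM-\Theta\|_F^2$. The truncated singular value decomposition $PAM$ minimizes it, and $PAMM^\dagger=PA$.

Reflection symmetry gives $\mathbb E[U\mid PU]=PU$, so the posterior given $PU$ is $\mathbf 1/C+A^\top PU$. The decoder maximizes this posterior and succeeds with probability $1/C+\mathbb E\max_ca_c^\top PU$. Independence of the length and direction of $G$ turns the expectation into $\kappa_dw(PA)$. Finally, bit $j$ has conditional mean $(Am_j)^\top U$, which gives its Bayes error. □

### A.2 Gaussian maxima

We use the Sudakov–Fernique inequality (Vershynin, 2018, Section 7.2): if mean-zero Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\ge\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max_iX_i\ge\mathbb E\max_iX_i'$.

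**Lemma 8.** *There are numbers $\omega_k>0$ and $\beta_r$ with*
$$\omega_k^2\ge\frac{\lfloor\log_2(k+1)\rfloor}{2\pi},\qquad\omega_k\ge(1-o(1))\sqrt{2\log k},\qquad\beta_r\le8,\qquad\beta_r\to1,$$
*such that every mean-zero Gaussian vector $X$ has the following properties.*

*(i) If the variances are at most $\sigma^2$ and sum to at most $k\sigma^2$, where $k\ge1$, then $\mathbb E\max_c|X_c|\le\sigma\sqrt{2\log2k}$.*

*(ii) If $\sum_cX_c=0$ and $\operatorname{Var}(X_{c_i}\mid X_{c_1},\dots,X_{c_{i-1}})\ge h^2$ for $i=1,\dots,k$, then $\mathbb E\max_cX_c\ge h\omega_k$.*

*(iii) If $\sum_cX_c=0$ and the covariance matrix of some $N$ coordinates has $r$ eigenvalues at least $\sigma^2$, then $\mathbb E\max_cX_c\ge\sigma\sqrt{r/N}\sqrt{2\log2r}\,/\beta_r$.*

*Proof.* (i) Take $\sigma=1$. Jensen's inequality and convexity of the exponential give
$$\cosh\bigl(t\,\mathbb E\max_c|X_c|\bigr)\le1+\sum_c\bigl(e^{t^2\operatorname{Var}(X_c)/2}-1\bigr)\le1+k(e^{t^2/2}-1)\le ke^{t^2/2}.$$
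Use $\cosh x\ge e^x/2$ and $t=\sqrt{2\log2k}$.

(ii) Take $h=1$, and let $\omega_k$ be the infimum of $\mathbb E\max_cX_c$ under the hypotheses. Note that $\min_cX_c\le0\le\max_cX_c$.

The variables $0,X_{c_1},\dots,X_{c_k}$ have pairwise $L^2$ distances at least one. Let $j=\lfloor\log_2(k+1)\rfloor$. Compare $2^j$ of these variables with the variables $\varepsilon^\top G/(2\sqrt j)$, $\varepsilon\in\{\pm1\}^j$, whose distances are at most one. Sudakov–Fernique gives $\omega_k\ge\sqrt{j/(2\pi)}$.

For the asymptotic bound, fix an integer $n\ge2$ and put $t=(1-1/n)\sqrt{2\log k}$. If $\max_cX_c-\min_cX_c\le2t(1-1/n)$, then all coordinates lie in one of the $n$ intervals $[-2ti/n,\,2t-2ti/n]$, $0\le i<n$. By successive conditioning, this has probability at most $n(1-2\Pr(G_1>t))^k$. The bound tends to zero because $k\Pr(G_1>t)\to\infty$. By symmetry, $\mathbb E\max_cX_c$ is half the expected range. Hence $\omega_k\ge(1-o(1))(1-1/n)^2\sqrt{2\log k}$ for every $n$.

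(iii) Conditioning on $i-1$ coordinates subtracts a matrix of rank at most $i-1$ from the covariance. At least $r-i+1$ eigenvalues remain at least $\sigma^2$, so one of the $N$ conditional variances is at least $\sigma^2(r-i+1)/N$. Choosing coordinates greedily and applying (ii) gives
$$\mathbb E\max_cX_c\ge\sigma\omega_k\sqrt{(r-k+1)/N}\qquad(1\le k\le r).$$
Let $\beta_r^2$ be the larger of $1$ and $\min_k2r\log(2r)/(\omega_k^2(r-k+1))$. The choice $k=\lceil r/\log r\rceil$ shows that $\beta_r\to1$. For $k=\lceil r/2\rceil$ and $j=\lfloor\log_2(k+1)\rfloor$, we have $2r\le2^{j+3}-8\le8^j$. Thus $\beta_r^2\le8\pi\log8<64$. □

### A.3 Proof of Theorem 2

Let $P=P_{M,r}$ and $\sigma=\sigma_r(AM)/\sigma_1(M)$. Since the rows of $A$ lie in $\mathcal E$,
$$\sigma_{C-1}(M)^2AA^\top\preceq AK_MA^\top\preceq\sigma_1(M)^2AA^\top .$$
Compressing to the range of $P$ and to its complement gives
$$PAA^\top P\succeq\sigma^2P,\qquad\|(I-P)A\|\le L\sigma .$$
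By Lemma 8(iii), $w(PA)\ge\sigma\sqrt{r/C}\sqrt{2\log2r}/\beta_r$.

The matrix $Q(I-P)A$ has rank at most $r$ and norm at most $L\sigma$. Its squared column norms are therefore at most $L^2\sigma^2$ and sum to at most $rL^2\sigma^2$. Lemma 8(i) gives
$$w(Q(I-P)A)\le L\sigma\sqrt{2\log2r}\le\beta_rL\sqrt{C/r}\;w(PA).$$
Sudakov–Fernique gives $w(QPA)\le w(PA)$. Subadditivity of $w$ now proves (1).

With $\theta=\sqrt{r/C}/(9L)$, inequality (1) implies $\varphi(P)\ge\theta\varphi(Q)$. Hence $\varphi(Q)-\varphi(P)\le1-\theta$. □

### A.4 Proof of Proposition 3

Let $\mathcal W$ be the given subspace, equipped with $\langle\cdot,\cdot\rangle_M$. Define $f_c\in\mathcal W$ by $\langle x,f_c\rangle_M=x_c$ for $x\in\mathcal W$. These vectors span $\mathcal W$.

**The wide subspace.** Choose $c_1,\dots,c_r$ successively so that $f_{c_i}$ is farthest from the span of its predecessors. The distances are nonincreasing; let $h>0$ be the last. Put $S=\operatorname{span}(f_{c_1},\dots,f_{c_r})$. The successive conditional variances of $(g_S)_{c_i}=\langle g_S,f_{c_i}\rangle_M$ are the squared distances, so $\ell(S)\ge h\omega_r$. Also, the component $f_c^\perp$ of $f_c$ orthogonal to $S$ satisfies $\|f_c^\perp\|_M\le h$ for every $c$.

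**The narrow subspace.** Among the other $C-r$ classes, take disjoint sets $B_1,\dots,B_{r+4}$ of size
$$p=\lfloor(C-r)/(r+4)\rfloor\ge1 .$$
Averaging over signs shows that there are $\varepsilon_c=\pm1$ with $\|\sum_{c\in B_i}\varepsilon_cf_c^\perp\|_M^2\le ph^2$ for every $i$. Let $u_i=\sum_{c\in B_i}\varepsilon_ce_c$. Since $\mathcal W$ has codimension four in $\mathbb R^C$, it contains an $r$-dimensional subspace $F$ of $\operatorname{span}(u_1,\dots,u_{r+4})$.

Every $x=\sum_it_iu_i\in F$ vanishes at $c_1,\dots,c_r$, so it is $M$-orthogonal to $S$. Therefore
$$p|t_i|=\Bigl|\Bigl\langle x,\sum_{c\in B_i}\varepsilon_cf_c^\perp\Bigr\rangle_M\Bigr|\le h\sqrt p\,\|x\|_M .$$
Thus each coordinate of $g_F$ is either zero or, up to sign, one of $r+4$ Gaussian variables of variance at most $h^2/p$. Lemma 8(i) proves the inequality of the proposition with
$$\rho(C,r)=\frac1{\omega_r}\sqrt{\frac{2\log(2r+8)}p}.$$

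**The size of $\rho$.** The asymptotic bound follows from $p\sim C/r$ and Lemma 8. For the explicit bound, let $j=\lfloor\log_2(r+1)\rfloor$. Then $2r+8\le2^{j+2}+4\le12^j$, so $\rho^2\le4\pi\log(12)/p<31.3/p$. Moreover, $C<r+(p+1)(r+4)\le r(5p+6)$. If $C>169r$, this forces $p\ge33$ and $C/r<5.2p$. Hence $\rho^2<163\,r/C$. □

## B Proof of Theorem 4

Write $K=K_M$, and let $\Pi=I-zz^\top$ be the transposition of $a$ and $b$. Then $M'=\Pi M$.

### B.1 Admissible triples

Let $M$ be non-Hadamard. Write $a\sim b$ if $a=b$ or if their transposition commutes with $K$. The latter means $Kz\in\mathbb Rz$. This is an equivalence relation, because $(a\,c)=(a\,b)(b\,c)(a\,b)$. If all classes were equivalent, the off-diagonal entries of $K$ would be equal. So there is an equivalence class $T$ with $|T|\le C/2$.

We claim that some $a\in T$ and $b\notin T$ have codewords at Hamming distance at most $C-3$. Suppose not. Since $\ker M^\top=\mathbb R\mathbf 1$, no two codewords are equal or opposite. All distances between $T$ and its complement therefore equal $C-2$, and the corresponding entries of $K$ equal $3-C$. For any $b\notin T$, the codewords in $T$ are at distance one from the negative of codeword $b$. They are thus at distance two from each other, with inner product $C-5$. Summing a row of $K$ indexed by $T$ gives
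$$0=(C-1)+(|T|-1)(C-5)-(C-|T|)(C-3)\le4-C<0,$$
a contradiction.

For the pair $a,b$ just found, at most $C-3$ columns have $z^\top m_j\ne0$. Since $\dim\mathcal E_0=C-2$, some nonzero $y\in\mathcal E_0$ is orthogonal to all of them. This proves (2).

Now take any admissible triple, and let $z_0$ be the $M$-orthogonal projection of $z$ onto $\mathcal E_0$. It is nonzero, because $Kz\in\mathcal E\setminus\mathbb Rz$. Also
$$\langle y,z_0\rangle_M=\langle y,z\rangle_M=\sum_j(y^\top m_j)(z^\top m_j)=0 .$$
Hence $\mathcal E_0=\mathcal E_1\oplus\mathbb Ry\oplus\mathbb Rz_0$ is an $M$-orthogonal decomposition, and $\dim\mathcal E_1=C-4$.

### B.2 A rank-one perturbation that reverses every sign

Let $P_{\rm odd}$ and $P_{\rm even}$ project onto the odd and the even coordinates among $1,\dots,2r$.

**Lemma 9.** *For $t>0$, let $D=\operatorname{diag}((-1)^{i-1}t^{2i})_{i\le2r}$ and $v=(t^i)_{i\le2r}$. For small $t$, the matrix $D-2vv^\top$ has $r$ positive and $r$ negative eigenvalues. Its positive spectral projector tends to $P_{\rm even}$ as $t\to0$.*

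*Proof.* Write $D-2vv^\top=T(\Lambda-2\mathbf 1\mathbf 1^\top)T$, where $T=\operatorname{diag}(t^i)$ and $\Lambda=\operatorname{diag}((-1)^{i-1})$. The leading principal minor of order $k$ of the middle factor is
$$\Delta_k=\Bigl(1-2\sum_{i\le k}(-1)^{i-1}\Bigr)\prod_{i\le k}(-1)^{i-1}=\prod_{i\le k}(-1)^i .$$
The minor of $D-2vv^\top$ with row set $I$ and column set $J$ is a constant times $t^{\sum I+\sum J}$. Therefore its $k$th exterior power, divided by $t^{k(k+1)}$, tends to $\Delta_k$ times the projector onto $e_1\wedge\dots\wedge e_k$.

Order the eigenvalues $\mu_i$ of $D-2vv^\top$ by decreasing modulus. It follows that $\mu_1\cdots\mu_k/t^{k(k+1)}\to\Delta_k$, and that the span of the first $k$ eigenvectors tends to $\operatorname{span}(e_1,\dots,e_k)$. Comparing consecutive values of $k$, we find that $\mu_k/t^{2k}\to(-1)^k$ and that the $k$th eigenline tends to $\mathbb Re_k$. □

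The positive spectral projector of $D$ itself is $P_{\rm odd}$.

### B.3 The matched instances of Proposition 5

Choose an $M$-orthonormal family $q_1,\dots,q_{2r}$ whose odd members span $F$ and whose even members span $S$. Fix small $t,\theta,\epsilon>0$, and take $D$ and $v$ from Lemma 9.

**Tilting the basis.** Let $\bar q=\sum_iv_iq_i/\|v\|$ and $h=(y/\|y\|_M+z_0/\|z_0\|_M)/\sqrt2$. Rotating $\bar q$ towards $h$ by the angle $\theta$ gives the $M$-orthonormal vectors
$$\tilde q_i=q_i+\frac{v_i}{\|v\|}\bigl((\cos\theta-1)\bar q+\sin\theta\,h\bigr).$$
Extend them to an $M$-orthonormal basis of $\mathcal E_0$, and let $V\in\mathbb R^{(C-2)\times C}$ have this basis as its rows. Then
$$VKV^\top=I,\qquad V\Pi=V,\qquad V^\top VKy=y .$$
Let $p_z$ and $p_y$ consist of the first $2r$ entries of $VKz$ and $VKy$. Both are positive multiples of $v$, since every $q_i$ lies in $\mathcal E_1$. Rescale $y$ so that
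$$p_zp_y^\top+p_yp_z^\top=vv^\top .$$

**Exact matching.** For small $s>0$, define
$$B=\begin{pmatrix}I_{2r}+\frac s2(D-vv^\top)&0\\0&\epsilon I\end{pmatrix},\qquad u=sB^{-1}VKy,\qquad A=BV+uz^\top .$$
The rows of $A$ lie in $\mathcal E$, and $A\Pi=BV-uz^\top$. Since $B$ is symmetric, $V^\top Bu=sy$. By (2), for every $j$,
$$\|Am_j\|^2-\|A\Pi m_j\|^2=4(z^\top m_j)\,u^\top BVm_j=4s(z^\top m_j)(y^\top m_j)=0 .$$

**The selected subspaces.** The matrices $AK_MA^\top$ and $AK_{M'}A^\top$ are, respectively, $\Sigma_+(s)$ and $\Sigma_-(s)$, where
$$\Sigma_\pm(s)=B^2\pm\bigl(BVKz\,u^\top+u\,(BVKz)^\top\bigr)+(z^\top Kz)\,uu^\top .$$
They are analytic near $s=0$, where both equal $\Sigma_0=\operatorname{diag}(I_{2r},\epsilon^2I)$. The upper left blocks of their derivatives at zero are $D-vv^\top\pm vv^\top$. These equal $D$ for $M$ and $D-2vv^\top$ for $M'$.

Since $\epsilon<1$, each $\Sigma_\pm(s)$ is block-diagonalized by an analytic family of orthogonal matrices equal to $I$ at $s=0$ (Kato, 1966, Chapter II). To first order, this conjugation adds a commutator with $\Sigma_0$, and the upper left block of such a commutator is zero. The upper blocks therefore become
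$$I+sD+O(s^2)\qquad\text{and}\qquad I+s(D-2vv^\top)+O(s^2),$$
while the lower blocks are $\epsilon^2I+O(s)$. Both $D$ and $D-2vv^\top$ have $r$ positive and $r$ negative eigenvalues. So for small $s$ both leading $r$-dimensional eigenspaces are unique. As $s\to0$, their projectors tend to the positive spectral projectors of $D$ and $D-2vv^\top$.

Let $A_0$ have rows $q_1,\dots,q_{2r},0,\dots,0$. Take $t,\theta,\epsilon$ small, and then $s$ small. By Lemma 9, this brings $(A,P_{M,r},P_{M',r})$ arbitrarily close to $(A_0,P_{\rm odd},P_{\rm even})$. We have
$$w(P_{\rm odd}A_0)=\ell(F),\qquad w(P_{\rm even}A_0)=\ell(S),\qquad w(A_0)=\ell(F\oplus S).$$
Continuity of $w$ gives the stated limits. The eigenspaces intersect trivially once $\|P_{M,r}P_{M',r}\|<1$.

**Full rank.** Append a row $\epsilon'z^\top$ to $A$. The rows of $BV$ span $\mathcal E_0$, so the rank becomes $C-1$. For both codes, the $j$th squared bit norm increases by $\epsilon'^2(z^\top m_j)^2$. For small $\epsilon'>0$ the eigenspaces remain unique, and the projectors and widths change arbitrarily little. Zero rows bring the dimension up to $d$. Finally, $M'$ is a row permutation of $M$ and differs from it, so condition 1 holds.

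Put $\rho=\ell(F)/\ell(S)$. Since $\ell(S)\le\ell(F\oplus S)\le(1+\rho)\ell(S)$,
$$\frac{\ell(F)}{\ell(F\oplus S)}\le\rho,\qquad\frac{\ell(S)}{\ell(F\oplus S)}\ge1-\rho .\tag{3}$$
This completes the proof of Proposition 5. □

### B.4 Conclusion of the proof

Fix an admissible triple; it does not depend on $r$. Apply Proposition 3 to $\mathcal E_1$, and then apply Proposition 5. Set
$$\delta=\min\bigl\{13\sqrt{r/C},\ (1+1/r)\rho(C,r)\bigr\}.$$
If $\delta\ge1$, the bounds on $\varphi$ are automatic. Otherwise $\delta>\rho(C,r)$, and they follow from (3). □

## C Proof of Proposition 6

**Eight classes.** Let $s=(e_1-e_2)/2$ and $f=(1,1,1,1,-1,-1,-1,-1)/8$. Let $\Pi$ be the permutation $(1\,8)(2\,7)(3\,6)$. The table defines seven columns by listing their $+1$ positions, and gives their inner products with four vectors.

| | 1456 | 1234 | 1246 | 1245 | 1267 | 1268 | 1278 |
|---|---|---|---|---|---|---|---|
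| $s$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $f$ | 0 | 1 | 1/2 | 1/2 | 0 | 0 | 0 |
| $\Pi s$ | 0 | 0 | 0 | 0 | −1 | 1 | 0 |
| $\Pi f$ | 0 | −1/2 | 0 | −1/2 | 0 | 0 | 0 |

These columns form a code $M_0$. Indeed, suppose that $x\in\mathcal E$ sums to zero on all seven sets, and put $\sigma=x_1+x_2$. The last six sets give $x_3=\dots=x_8=-\sigma/2$. Centering gives $\sigma=0$, and the first set then gives $x=0$.

Let $M_0'$ consist of columns $5,6,2,4,1,3,7$ of $\Pi M_0$, in that order. Let $A_*$ have rows $s,f$. Both codes have bit norms $(1,1,\frac12,\frac12,0,0,0)$, and
$$A_*K_{M_0}A_*^\top=\operatorname{diag}(1,\tfrac32),\qquad A_*K_{M_0'}A_*^\top=\operatorname{diag}(2,\tfrac12).\tag{4}$$

**Extension to $8q$ classes.** For $q\ge2$, replace each class by $q$ copies, and let $\Pi$ preserve the copy index. Repeat the entries of the seven columns. Keep $s$ on the first copies of classes 1 and 2, and give $f$ the repeated entries $\pm1/(8q)$. The table is unchanged.

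We claim that $\mathcal N=\{\mathbf 1,s,f,\Pi s,\Pi f\}^\perp$ is spanned by sign vectors. Consider the four cells formed by the copies of $\{1,2,3\}$, $\{4\}$, $\{5\}$ and $\{6,7,8\}$. A vector lies in $\mathcal N$ exactly when its cell sums have the form $(\nu,-\nu,-\nu,\nu)$ and it is constant on each of the two pairs supporting $s$ and $\Pi s$.

- Sign vectors with $\nu=q$ have $2q$ plus signs and $q$ minus signs in each large cell. Two of them can differ by exchanging any two unpaired entries of that cell, or by exchanging the pair with two unpaired entries.
- Sign vectors with $\nu=q-2$ have one plus sign in each small cell, in any position.

The resulting differences span the part of $\mathcal N$ with $\nu=0$. Adding one sign vector with $\nu=q$ proves the claim.

The table has rank four, so the seven columns and $\mathcal N$ together span $\mathcal E$. We can therefore complete the seven columns to a code $M_0$ using sign vectors from $\mathcal N$. Define $M_0'$ as before, leaving the new columns of $\Pi M_0$ in place. The new bits have norm zero for both codes, so the bit norms still agree and (4) still holds.

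**Lifting to rank $r$.** We use the lift of Anonymous (2027). Let $\mathcal H_m$ be the Sylvester Hadamard matrix of order $m$. Obtain $M$ and $M'$ by deleting the constant column from $[\mathbf 1,M_0]\otimes\mathcal H_m$ and $[\mathbf 1,M_0']\otimes\mathcal H_m$. These are codes that differ by row and column permutations.

Let $A_0$ have rows $s\otimes e_i$, followed by $f\otimes e_i$, for $i\le r$. Each squared bit norm is $r$ times the corresponding base value, or zero for a column coming from $\mathbf 1$. Thus the bit norms agree. By (4),
$$A_0K_MA_0^\top=m\operatorname{diag}(I_r,\tfrac32I_r),\qquad A_0K_{M'}A_0^\top=m\operatorname{diag}(2I_r,\tfrac12I_r).$$
Put $\alpha_r=\mathbb E\max_{i\le r}|G_i|$. Code $M$ selects the $f$-rows, which have width $\alpha_r/(8q)$. Code $M'$ selects the $s$-rows, which have width $\alpha_r/2$.

Subadditivity gives $w(A_0)\le\alpha_r/2+\alpha_r/(8q)$. The inequality is strict: when all Gaussian coefficients of the $f$-rows are negative, the two maxima are almost surely attained on disjoint sets of classes. The gap therefore exceeds $(4q-1)/(4q+1)$.

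Finally, append the $C$ rows of $\epsilon(I-\mathbf 1\mathbf 1^\top/C)$. The rank becomes $C-1$, and every squared bit norm increases by $C\epsilon^2$. For small $\epsilon>0$, continuity preserves the strict bound on the gap and the trivial intersection, and both eigenvalue ratios stay above $7/5$. □

## D Proof of Theorem 7

### D.1 Codes of bounded condition number

The lower bound in (a) is Theorem 2. We prove the upper bound.

**The case $L<108$.** Start from a Hadamard code, and exchange a $+1$ and a $-1$ within one column. The perturbation has norm $\sqrt8$, so for $C\ge16$ the result is a code with
$$\operatorname{cond}(M)\le\frac{\sqrt C+\sqrt8}{\sqrt C-\sqrt8}\le1+\frac{20}{\sqrt C}.$$
It is not Hadamard, because orthogonality to $\mathbf 1$ and to the other columns determines the altered column up to sign. Theorem 4 gives $1-\Gamma(C,r,L)\le26\sqrt{r/C}$, which suffices in this case.

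**The code for $L\ge108$.** Let $m$ be the least power of two with $m\ge r+3$, so that $m\le6r$. Put $N=C/(8m)$ and $l=\lfloor\log_3(L/12)\rfloor$. Then $2\le l\le C/(48r)\le N$, and $N$ is a power of two.

Let $h_1,\dots,h_N$ be the rows of $\mathcal H_N$. The first $N$ rows of $\mathcal H_4\otimes\mathcal H_N$ are $(h_i,h_i,h_i,h_i)$. For $2\le i\le l$, replace row $i$ by $(h_{i-1},h_{i-1},h_{i-1},h_i)$, and call the resulting sign matrix $W$. Then
$$W=Z(\mathcal H_4\otimes\mathcal H_N),\qquad Z=\begin{pmatrix}Z_1&Z_2\\0&I\end{pmatrix},$$
where row $i$ of $Z_1\in\mathbb R^{N\times N}$ is $\frac34e_{i-1}+\frac14e_i$ for $2\le i\le l$, and is $e_i$ otherwise.

The first $N$ rows of $W$ have the form $[R,R,R,\mathcal H_N]$, where each $h_i$ occurs at most twice as a row of $R$. Hence $\|[Z_1,Z_2]\|^2\le7/4$ and $\|Z\|\le2$.

Forward substitution gives $(Z_1^{-1})_{l1}=(-3)^{l-1}$ and $|(Z_1^{-1})_{ij}|\le4\cdot3^{i-j}$ for $j\le i\le l$. Bounding row and column sums gives $\|Z_1^{-1}\|\le2\cdot3^l$. Thus $\|Z^{-1}\|\le2\cdot3^l(1+\|Z_2\|)\le6\cdot3^l$.

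With $M_0$ a Hadamard code on $C/2$ classes, define
$$M=\begin{pmatrix}M_0&W\otimes\mathcal H_m\\M_0&-W\otimes\mathcal H_m\end{pmatrix}.$$
The matrix $K_M$ acts as $CI$ on centered vectors $(x,x)$, and as $C(ZZ^\top\otimes I_m)$ on vectors $(x,-x)$. These two spaces are $M$-orthogonal. So $M$ is a non-Hadamard code with $\operatorname{cond}(M)\le12\cdot3^l\le L$.

**The two subspaces.** Fix an admissible triple, and recall that $\mathcal E_1$ has codimension three in $\mathcal E$.

Let $\xi^\top$ be row $l$ of $Z^{-1}$, so that $|\xi_1|=3^{l-1}$. For $t\in\mathbb R^m$, the vector $(\xi\otimes t,-\xi\otimes t)$ has squared $M$-norm $2C\|t\|^2$. Since $m\ge r+3$, some $r$-dimensional space $S$ of such vectors lies in $\mathcal E_1$. The covariance of the first $m$ coordinates of $g_S$ is $9^{l-1}/(2C)$ times an orthogonal projector of rank $r$. Lemma 8(iii) gives
$$\ell(S)\ge\frac{3^{l-1}}{8\sqrt{2C}}\sqrt{\frac rm}\sqrt{2\log2r}.$$

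Next, split the first $C/2$ classes into $2m$ equal blocks. The centered vectors $(x,x)$ with $x$ constant on blocks form a space of dimension $2m-1\ge r+3$. Let $F$ be an $r$-dimensional subspace of it inside $\mathcal E_1$. Each block value occurs $C/(2m)$ times, so $g_F$ has at most $2m$ distinct coordinates, each of variance at most $2m/C^2$. Lemma 8(i) gives
$$\ell(F)\le\frac{\sqrt{2m}}C\sqrt{2\log4m}.$$

Since $m\le6r$ and $3^l>L/36$, we obtain $\ell(F)/\ell(S)=O(\sqrt{r/C}/L)$ with an absolute constant. Proposition 5 proves (a). □

### D.2 Unrestricted codes

**Upper bound on the gap.** Let $n=C-1$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of a code. Since $\det M^\top M$ is a positive integer,
$$\prod_i\sigma_i\ge1,\qquad\sum_i\sigma_i^2=Cn,\qquad\sigma_1\le C.\tag{5}$$
The arithmetic–geometric mean inequality gives
$$\operatorname{cond}(M)\le\sigma_1\prod_{i<n}\sigma_i\le C\Bigl(\frac{Cn}{n-1}\Bigr)^{(n-1)/2}\le\sqrt e\,C^{C/2}.$$
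By Theorem 2, $1-\Gamma(C,r)\ge C^{-C/2-O(1)}$.

**A vector determined by its zero-sum sets.** Alon & Vũ (1997) prove that the largest absolute value of an entry of the inverse of an invertible $N\times N$ zero-one matrix is $N^{(1/2+o(1))N}$. We need to turn such a matrix into a balanced code without losing the exponent.

Let $C$ be large, and put $k=\lfloor C/\log C\rfloor$, $N=k-2$ and $g=\lfloor C/k\rfloor-3$. Take an invertible zero-one matrix $Z$ of order $N$ whose inverse has an entry $\chi=(Z^{-1})_{ij}$ with $|\chi|=N^{(1/2+o(1))N}$. Then
$$|\chi|^g=C^{(1/2+o(1))C}.$$
Set $\xi=Z^{-1}e_j$ and $\psi=(\xi,\,-1,\,1-\mathbf 1^\top\xi)\in\mathbb R^k$.

Divide the classes into $g$ blocks of size $k$, two classes $a,b$, and at least $3k-2$ *spare* classes. Let $x\in\mathcal E$ equal $\chi^l\psi$ on block $l=0,\dots,g-1$, and zero elsewhere. Then $\max_c|x_c|\ge|\chi|^g$. The vector $x$ sums to zero on each of the following sets, which we call *relations*:

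- each whole block;
- in each block, the support of each row of $Z$, with position $N+1$ added for row $j$;
- position $i$ of block $l$ together with position $N+1$ of block $l+1$, for $l<g-1$.

Conversely, a vector that sums to zero on all relations agrees on the blocks with a multiple of $x$. The first two kinds force a multiple of $\psi$ on each block, and the third links the multiples.

**Balancing the columns.** A *filler* is a union of whole blocks and spare classes. For large $C$ we have $2k\le C/2\le(g-2)k$. Thus the set $\{a\}$, and any subset of two blocks, can be completed to size $C/2$ by a disjoint filler.

Let $\mathcal T$ be the family of sets of size $C/2$ that avoid $a,b$ and on which $x$ sums to zero. Suppose that $\zeta\in\mathcal E$ sums to zero on every member of $\mathcal T$. Consider fillers of size $C/2$ with between $1$ and $k$ spare classes; these belong to $\mathcal T$. Exchanging spare classes shows that $\zeta$ has a constant value $\gamma$ on them. Exchanging a block with $k$ unused spare classes shows that $\zeta$ sums to $k\gamma$ on each block. The sum over such a filler is then $\gamma C/2$, so $\gamma=0$.

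It follows that $\zeta$ sums to zero on every filler, and hence on every relation. Centering gives $\zeta_a+\zeta_b=0$. Thus $\zeta\in\operatorname{span}(x,z)$, where $z=e_a-e_b$.

The sign vectors of the sets in $\mathcal T$ therefore span $\{\mathbf 1,x,z\}^\perp$. Choose a basis $m_3,\dots,m_{C-1}$ from among them. Let $m_1$ be the sign vector of a completion of position $N+1$ of block $0$. Let $m_2$ be the sign vector of a completion of $\{a\}$. The matrix $M$ with these columns satisfies
$$M^\top x=-2e_1,\qquad M^\top z=2e_2 ,$$
so its columns are independent and it is a code.

We have $K_Mz=2m_2\notin\mathbb Rz$. Choose a nonzero $y\in\mathcal E_0$ orthogonal to $m_1$ and $m_2$. Then $(a,b,y)$ is admissible, $x\in\mathcal E_1$, and $\|x\|_M=2$.

**The two subspaces.** By (5), $1\le C^{r+3}\sigma_{r+4}^{\,C-r-4}$. For $r\le C/2-2$ and $C\ge10$, this gives $\sigma_{r+4}\ge C^{-2}$.

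The vectors of $\mathcal E_1$ that are $M$-orthogonal to $x$ have codimension four in $\mathcal E$. They therefore include an $r$-dimensional subspace $F$ of the span of the leading $r+4$ left singular vectors of $M$. For this subspace,
$$\ell(F)\le\mathbb E\|g_F\|\le C^2\sqrt r .$$
Since $2r\le C-4$, there is an $r$-dimensional $S\subset\mathcal E_1$ that contains $x$ and is $M$-orthogonal to $F$. It satisfies
$$\ell(S)\ge\ell(\mathbb Rx)=\frac{\max_cx_c-\min_cx_c}{2\sqrt{2\pi}}\ge\frac{|\chi|^g}{2\sqrt{2\pi}} .$$
Proposition 5 gives $1-\Gamma(C,r)\le2\ell(F)/\ell(S)\le C^{-(1/2+o(1))C}$, uniformly in $r$. This proves (b). □
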